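# Order-Preserving Observers for the One-Phase Stefan Problem with Arbitrary Rate or Prescribed Convergence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how fast an output injection observer for the one-phase Stefan problem can converge if its estimate must never cross the true temperature. The backstepping design of Koga, Diagne and Krstic secures this property by bounding the observer gain. We show that, on a stationary interface, a time-invariant gain that keeps all nonnegative errors nonnegative is no faster than the zero gain. We then construct causal time-varying gains that preserve the sign for every tuning, by a least-squares fit of fictitious heat sources on the interface. The model and the measured interface position and velocity are assumed exact, and the interface may follow any bounded nondecreasing $C^1$ path. With $n$ auxiliary heat equations, the supremum of the decay rates of this design is exactly $(2n+1)^2$ times the rate without injection. With a continuum of them, a bounded gain attains any exponential rate, and an unbounded gain removes the error at any prescribed time. Under the original setpoint condition, the output feedback law then keeps the physical constraints whatever the speed of the observer.

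## I. INTRODUCTION

The one-phase Stefan problem models melting by a heat equation whose domain grows according to the heat flux at its edge. In this model the interface cannot recede. A controller that underestimates the heat stored in the liquid may therefore cause an overshoot that cannot be repaired, so the sign of an estimation error matters as well as its size.

Koga, Diagne and Krstic [1] designed a backstepping observer whose estimate stays above the true temperature, provided that the initial estimate has a strict margin and the gain is small. Restrictions of the same form appear in the journal version [2] and in the event-triggered design [3]. In finite dimensions, the conflict between sign and speed is usually handled by a change of coordinates [4], [5], which in general widens the initial bounds. Designs in the original coordinates require the error dynamics to be a positive system [6]. Interval observers for heat equations with several point sensors are given in [7]. The prescribed-time observers of [8], [9] do not address the sign of the error. For control, sign constraints are known to impose a positive waiting time on the heat equation [10].

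In this paper, we show that sign-preserving estimation has a speed limit for time-invariant gains on a stationary interface, but neither a speed limit nor a waiting time for time-varying gains. The main observation is that *a least-squares filter whose prior places all unknown heat on the sensor's boundary preserves order for every weighting of the data*. To our knowledge this fact is new, as are its consequences for the Stefan problem.

Several known tools are used. The filter is a deterministic Kalman filter [11], written as a parameter estimator in the manner of [12]. The sign comes from the path-switching argument of Karlin and McGregor [13], applied to hitting distributions as in Fomin [14]. The convergence proof uses heat solutions that vanish after a finite time [15], [16].

Section II presents the model and Section III reviews the observer of [1]. The results are stated in Section IV. Section V solves the error system, Section VI determines its sign, and Section VII proves convergence. An explicit example and concluding remarks follow in Sections VIII and IX.

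## II. DESCRIPTION OF THE PHYSICAL PROCESS

Let $T$ be the temperature of the liquid in $[0,s(t)]$, $T_m$ the melting temperature and $q_c$ the applied heat flux. With the diffusivity $\alpha$, conductivity $k$ and Stefan coefficient $\beta$ of [1], put $u=\beta(T-T_m)/\alpha$ and $q=\beta q_c/(\alpha k)$, and take $\alpha t$ as the time variable. The plant becomes
$$u_t=u_{xx},\quad -u_x(0,t)=q(t),\quad u(s(t),t)=0,\quad \dot s(t)=-u_x(s(t),t). \tag{1}$$
We assume that $s(0)=s_0>0$ and that $u_0=u(\cdot,0)\in C^1[0,s_0]$ is nonnegative and vanishes at $s_0$.

**Lemma 1** ([17]; see [3, Lemma 1]). *If $q\ge0$ is bounded and piecewise continuous on a finite interval, then (1) has a unique classical solution there, with $u\geq0$ and $\dot s\ge0$.*

A path $s\in C^1[0,\infty)$ is called *admissible* if $\dot s\ge0$ and $0<s_0\le s\le L$ for some $L$. We write $s_\infty=\lim_{t\to\infty}s(t)$, and $\|\cdot\|_r$ is the norm of $L^r(0,s(t))$. A *free solution* is a solution of
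$$v_t=v_{xx},\qquad v_x(0,t)=0,\qquad v(s(t),t)=0,$$
and its *flux* is $y_v(t)=-v_x(s(t),t)$. For functions vanishing at $s(t)$, the norm $\|v_x\|_\infty$ controls the $\mathcal H_1$-norm.

We use three classical facts about the heat equation with a $C^1$ lateral boundary and a homogeneous Neumann condition at $x=0$ (see [18] for the potential theory).

- The problem with continuous data on the initial segment and the interface has a unique solution. It is the expectation of the data at the exit point of a Brownian motion with generator $\partial_x^2$, reflected at $0$ and run backward in time. The same holds for the backward heat equation with time reversed.
- The solution with zero initial data and interface data $g$ is $\int_0^t\phi(x,t;\sigma)g(\sigma)\,d\sigma$. The Poisson kernel $\phi(\cdot,\cdot;\sigma)$ is a free solution for $t>\sigma$ and is unbounded as $t\downarrow\sigma$. Both $\phi$ and $\phi_x$ are jointly continuous for $t>\sigma$, up to the interface.
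- If $v$ is free, $\psi_t+\psi_{xx}=0$ and $\psi_x(0,t)=0$, then
$$\frac{d}{dt}\int_0^{s(t)}v\psi\,dx=-y_v(t)\,\psi(s(t),t). \tag{2}$$

## III. THE BACKSTEPPING OBSERVER AND ITS GAIN RESTRICTION

Given the measurement $Y=s$ and its derivative, the observer of [1] has the form
$$\hat u_t=\hat u_{xx}+p(x,t)\big(\dot Y+\hat u_x(Y,t)\big),\quad -\hat u_x(0,t)=q,\quad \hat u(Y,t)=0. \tag{3}$$
The error $e=\hat u-u$ satisfies
$$e_t=e_{xx}-p(x,t)\,y_e(t),\qquad e_x(0,t)=0,\qquad e(s(t),t)=0, \tag{4}$$
where $y_e=-e_x(s(t),t)$. Throughout, $e_0=e(\cdot,0)$ is continuous and vanishes at $s_0$. The free solution with initial value $e_0$ is denoted by $f$. It is the error obtained with $p=0$.

The gain in [1] is $p=\lambda s\,I_1(z)/z$, where $z=\sqrt{\lambda(s^2-x^2)}$ and $I_1$ is the modified Bessel function. For $u_0\le H(s_0-x)$ and $\hat u_0=\hat H(s_0-x)$, it is shown there that $e\ge0$ if
$$\lambda<\frac{4}{s_0^2}\Big(1-\frac H{\hat H}\Big). \tag{5}$$
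The two inequalities $p\ge0$ and $e\ge0$ are what keep the heat input positive in closed loop.

## IV. PROBLEM STATEMENT AND MAIN RESULTS

### A. Problem Statement

We call (3) *order-preserving* if $e_0\ge0$ implies $e(\cdot,t)\ge0$ for all $t>0$. The problem is to find how fast such an observer can be when $p(\cdot,t)$ depends only on $t$ and on the measurements up to time $t$.

A gain of the form $p(x,s(t))$, such as the one in [1], is time-invariant when the plant is at rest. The following obstruction applies to all such gains.

**Proposition 1.** *Let $s\equiv s_0$ and let $p=p(x)$ be continuous. Suppose that every solution of (4) with $C^1$ initial value satisfies $\|e(t)\|_1=O(e^{-\mu t})$, where $\mu>0$.*

*(a) If the solution with $e_0=s_0-x$ stays nonnegative, then $\mu\le4\pi^2/s_0^2$.*

*(b) If the observer is order-preserving, then $\mu\le\pi^2/(4s_0^2)$, which is the rate for $p=0$.*

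### B. Observer Design

Choose $\delta\in(0,1]$ and set $t_0=2\delta$. Choose also a finite positive measure $\rho$ on $(0,\delta]$ and a continuous weight $\gamma\ge0$ on $[t_0,t_f)$, where $t_0<t_f\le\infty$. For $t>\delta$, define two elements of $L^2(\rho)$ by
$$\Phi(x,t)=\phi(x,t;\cdot),\qquad b(t)=-\Phi_x(s(t),t).$$
We set $p=0$ for $t<t_0$, and for $t_0\le t<t_f$ we set
$$p(x,t)=\gamma(t)\big\langle\Phi(x,t),W(t)^{-1}b(t)\big\rangle,\qquad W(t)=I+\int_{t_0}^t\gamma(\tau)\,b(\tau)\otimes b(\tau)\,d\tau. \tag{6}$$
This gain is causal. If $\rho$ consists of $n$ atoms, it is computed from $n$ auxiliary heat equations and an $n\times n$ matrix.

**Theorem 1.** *For every admissible path and every choice of $\delta,\rho,\gamma$, the gain (6) is nonnegative. If $e_0\ge0$, then on $(0,t_f)$*
$$0\le e(x,t)\le f(x,t),\qquad y_e(t)\ge0,\qquad \frac d{dt}\int_0^{s(t)}e\,dx\le0. \tag{7}$$
*For $e_0$ of arbitrary sign, $|e|$ is bounded pointwise by the free solution with initial value $|e_0|$.*

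Thus the error has no peaking. If $u_0\le H(s_0-x)$, two copies of (3) started from $0$ and from $H(s_0-x)$ enclose the temperature, and no margin $\hat H>H$ is needed.

In what follows, $\kappa(h)=\exp(C_Lh^{-4/3})$, where $C_L$ depends only on $L$.

**Theorem 2.** *Let the path be admissible, let $\rho$ be Lebesgue measure, and let $\gamma$ be positive and nondecreasing. For $0<h\le1$ and $t_0+h\le t<t_f$,*
$$\|e_x(t)\|_\infty\le\frac{\kappa(\delta)\kappa(h)}{\sqrt{\gamma(t-h)}}\,\|e_0\|_\infty,\qquad \|p_x(t)\|_\infty\le\kappa(h)^2\frac{\gamma(t)}{\gamma(t-h)}. \tag{8}$$
*In particular:*

*(a) For any $\lambda>0$, the weight $\gamma=e^{2\lambda t}$ gives a bounded gain and $\|e_x(t)\|_\infty=O(e^{-\lambda t})$.*

*(b) For any finite $t_f>t_0$, the weight $\gamma=\exp((t_f-t)^{-2})$ makes both $\|e_x(t)\|_\infty$ and the injection term $\|p(t)y_e(t)\|_\infty$ tend to zero as $t\uparrow t_f$. With $p=0$ afterwards, $\hat u=u$ for all $t\ge t_f$.*

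Since $\delta$ can be arbitrarily small, so can $t_f$. The next theorem determines what finitely many auxiliary equations achieve. Put
$$\mu_j=\frac{(2j-1)^2\pi^2}{4s_\infty^2},$$
so that $\mu_1$ is the decay rate without injection.

**Theorem 3.** *Let the path be admissible and let $\rho$ consist of $n$ distinct atoms.*

*(a) If $0<\lambda<\mu_{n+1}$ and $\gamma=e^{2\lambda t}$, then the gain is bounded and $\|e_x(t)\|_\infty\le Ce^{-\lambda t}\|e_0\|_\infty$ for $t\ge t_0+1$. The constant $C$ may depend on the path and the design, but not on $e_0$.*

*(b) For every weight on $[t_0,\infty)$ and every nonzero $e_0\ge0$,*
$$\liminf_{t\to\infty}t^{-1}\log\|e(t)\|_2\ge-\mu_{n+1}.$$

### C. Output Feedback Control

The control law of [1] is $q=Q$, where
$$Q(t)=c\Big(s_r-Y(t)-\int_0^{Y(t)}\hat u\,dx\Big),\qquad c>0. \tag{9}$$
As in [3], we also consider its sampled version, $q(t)=Q(j\Delta)$ for $j\Delta\le t<(j+1)\Delta$.

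**Theorem 4.** *Assume that $\hat u_0\ge u_0$ and $s_r>s_0+\int_0^{s_0}\hat u_0\,dx$. Use any gain (6) with $t_f=\infty$, or the gain of Theorem 2(b). For $0<\Delta<1/c$, the sampled closed loop has a unique global solution. This solution, and every global classical solution with $q=Q$, satisfies*
$$q>0,\qquad u\ge0,\qquad \dot s\ge0,\qquad s<s_r,$$
*and $\|u\|_{\mathcal H_1}+|s-s_r|=O(e^{-\nu t})$ for every $0<\nu<\min\{c,\pi^2/(4s_r^2)\}$.*

The closed-loop path is therefore admissible, and Theorems 2 and 3 apply with $L=s_\infty=s_r$. For $\hat u_0=\hat H(s_0-x)$ the setpoint condition is that of [1]. Nothing corresponding to (5) remains.

## V. LEAST-SQUARES REPRESENTATION OF THE ERROR SYSTEM

For $a\in L^2(\rho)$, the function $\langle\Phi,a\rangle$ is the temperature produced by a source $a\,d\rho$ on the interface. We measure how well it explains the flux of $f$ by
$$J_t(a)=\|a\|^2+\int_{t_0}^t\gamma(\tau)\big(y_f(\tau)-\langle b(\tau),a\rangle\big)^2d\tau .$$

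**Lemma 2.** *For $t_0\le t<t_f$, the unique solution of (4) with the gain (6) is*
$$e(x,t)=f(x,t)-\langle\Phi(x,t),a(t)\rangle,\qquad a(t)=W(t)^{-1}\int_{t_0}^t\gamma\,y_f\,b\,d\tau, \tag{10}$$
*and $a(t)$ minimizes $J_t$.*

*Proof.* Since $\langle\Phi,z\rangle$ is free for each fixed $z$, Duhamel's formula shows that (4) is equivalent to $e=f-\langle\Phi,a\rangle$ with
$$\dot a=\gamma\,y_e\,W^{-1}b,\qquad y_e=y_f-\langle b,a\rangle,\qquad a(t_0)=0 .$$
This linear equation reads $\frac d{dt}(Wa)=\gamma y_fb$, which gives (10). The formula for $a(t)$ is the normal equation of $J_t$. ∎

## VI. PHYSICAL CONSTRAINTS

### A. Time-Invariant Gains

The obstruction is a real zero of a transfer function, a mechanism familiar from monotonic tracking [19].

*Proof of Proposition 1.* Let $0<\omega^2<\mu$ and $F(t)=e^{\omega^2t}\int_0^{s_0}e\cos\omega x\,dx$. Integration by parts gives
$$\dot F=-D\,e^{\omega^2t}y_e,\qquad D=\cos\omega s_0+\int_0^{s_0}p\cos\omega x\,dx .$$
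For every solution $F(t)\to0$, and hence $D\ne0$.

Consider a nonzero nonnegative solution. Then $y_e\ge0$. Moreover $y_e\not\equiv0$, since otherwise $\int e\,dx$ would be constant. So $F$ is monotone, is not constant, and tends to zero. It follows that $\int e_0\cos\omega x\,dx\neq0$.

For $e_0=s_0-x$ this integral is $(1-\cos\omega s_0)/\omega^2$, which vanishes at $\omega=2\pi/s_0$. This proves (a). If $\omega>\pi/(2s_0)$, then $\cos\omega x$ changes sign on $(0,s_0)$ and is orthogonal to some smooth nonzero $e_0\ge0$ supported there. This proves (b). ∎

### B. Total Positivity on the Moving Domain

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. By the Cauchy–Binet formula, products of TN matrices are TN.

**Lemma 3.** *Let $e_0\ge0$, $t>\delta$ and $0<\sigma_1<\dots<\sigma_n\le\delta$. Form the matrix whose columns correspond to*
$$v=f,\ \phi(\cdot,\cdot;\sigma_1),\ \dots,\ \phi(\cdot,\cdot;\sigma_n)$$
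*and whose rows are, in this order,*
$$v(x_1,t),\ \dots,\ v(x_l,t),\ y_v(\tau_1),\ \dots,\ y_v(\tau_m),$$
*where $0\le x_1<\dots<x_l\le s(t)$ and $t\ge\tau_1>\dots>\tau_m>\delta$. This matrix is TN.*

*Proof.* By continuity we may assume that $0<x_i<s(t)$ and $\tau_i<t$. Fix $t_1\in(\delta,t)$ below all the $\tau_i$. Let $\Lambda^-$ consist of the segment $[0,s_0]\times\{0\}$ and the interface between times $0$ and $t_1$. Let $\Lambda^+$ consist of the segment $[0,s(t)]\times\{t\}$ and the interface between times $t_1$ and $t$. Order each curve by running first along its segment from $x=0$, and then along the interface toward time $t_1$.

Start the reflected Brownian motion at $(\xi,t_1)$, with its clock running forward $(+)$ or backward $(-)$. Let $Z^\pm(\xi)$ be the point where it reaches $\Lambda^\pm$, and put $\mathcal E^\pm g(\xi)=\mathbb E\,g(Z^\pm(\xi))$. Call nonnegative continuous functions $g_1,\dots,g_r$ on $\Lambda^\pm$ *ordered* if their supports are disjoint and follow one another. We claim that in this case
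$$\det\big[\mathcal E^\pm g_j(\xi_i)\big]\ge0\qquad\text{for }\xi_1<\dots<\xi_r. \tag{11}$$

Take independent motions started from the $\xi_i$, with exit points $Z_i$. The determinant equals $\mathbb E\det[g_j(Z_i)]$. Consider the event that two paths meet before either has exited, and exchange their continuations at the first such meeting. By the strong Markov property this preserves the law. It also exchanges two rows, so the event contributes zero.

Off this event the paths keep their order, and a path reaches the interface no later than any path on its left. Hence $Z_1\le\dots\le Z_r$, and $\det[g_j(Z_i)]=\prod_ig_i(Z_i)\ge0$. This proves (11).

Now take ordered families $g_j^-$ on $\Lambda^-$ and $g_i^+$ on $\Lambda^+$ that vanish near time $t_1$, with the $g_i^+$ smooth. Let $v_j$ solve the heat equation with data $g_j^-$, and continue it as a free solution after $t_1$. Then $v_j(\cdot,t_1)=\mathcal E^-g_j^-$. Applying (2) to the backward solution with data $g_i^+$ gives
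$$\int_0^{s(t)}v_j(x,t)g_i^+(x,t)\,dx+\int_{t_1}^ty_{v_j}(\tau)g_i^+(s(\tau),\tau)\,d\tau=\int_0^{s(t_1)}\mathcal E^+g_i^+\,\mathcal E^-g_j^-\,d\xi. \tag{12}$$
By the integral form of the Cauchy–Binet formula and (11), the $r\times r$ matrix (12) has determinant
$$\int_{\xi_1<\dots<\xi_r}\det\big[\mathcal E^+g_i^+(\xi_k)\big]\det\big[\mathcal E^-g_j^-(\xi_k)\big]\,d\xi\ \ge\ 0 .$$

To obtain a given minor, use the datum $e_0$ for the column $f$ and an approximate identity at $\sigma_j$ for the column $\phi(\cdot,\cdot;\sigma_j)$. For the rows, use approximate identities at the $x_i$ and the $\tau_i$. These families are ordered, and the left side of (12) converges to the required entries. ∎

### C. Sign of the Error and of the Gain

**Lemma 4.** *If the square matrix $X=\begin{pmatrix}z&\mathbf u^\top\\ \mathbf v&B\end{pmatrix}$ is TN, where $z$ is a scalar, then $z-\mathbf u^\top(I+B)^{-1}\mathbf v\ge0$.*

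*Proof.* The quantity equals $\det(X+\operatorname{diag}(0,I))/\det(I+B)$. The numerator is the sum of the principal minors of $X$ that contain the first index. The denominator is one plus the sum of the principal minors of $B$. ∎

*Proof of Theorem 1.* Let $e_0\geq 0$. For $t\le t_0$ we have $e=f\ge0$, so fix $t>t_0$ and $x$. Partition $[t_0,t]$ into intervals $I_i$ containing points $\tau_1>\dots>\tau_m$, with $\tau_1<t$. Partition $(0,\delta]$ into intervals $K_j$ containing points $\sigma_1<\dots<\sigma_n$. Put $w_i=(\int_{I_i}\gamma)^{1/2}$ and $r_j=\rho(K_j)^{1/2}$, and define
$$A_{ij}=w_ir_j\,b(\tau_i)(\sigma_j),\quad \mathbf y_i=w_iy_f(\tau_i),\quad \boldsymbol\phi_j=r_j\phi(x,t;\sigma_j),\quad \mathbf b_j=r_j\,b(t)(\sigma_j).$$

This amounts to replacing the kernels in (6) and (10) by step functions. The kernels are uniformly continuous, and all the inverses involved have norm at most one. Therefore, as the meshes tend to zero,
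$$f(x,t)-\boldsymbol\phi^\top(I+A^\top A)^{-1}A^\top\mathbf y\to e(x,t),\qquad \gamma(t)\,\boldsymbol\phi^\top(I+A^\top A)^{-1}\mathbf b\to p(x,t). \tag{13}$$

By Lemma 3, every factor on the left of the following two identities is TN:
$$\begin{pmatrix}1&0\\0&A^\top\end{pmatrix}\begin{pmatrix}f(x,t)&\boldsymbol\phi^\top\\ \mathbf y&A\end{pmatrix}=\begin{pmatrix}f(x,t)&\boldsymbol\phi^\top\\A^\top\mathbf y&A^\top A\end{pmatrix},$$
$$\begin{pmatrix}\boldsymbol\phi^\top\\A\end{pmatrix}\begin{pmatrix}\mathbf b&A^\top\end{pmatrix}=\begin{pmatrix}\boldsymbol\phi^\top\mathbf b&\boldsymbol\phi^\top A^\top\\A\mathbf b&AA^\top\end{pmatrix}.$$
Lemma 4 applied to the first product, together with (13), gives $e\ge0$. Applied to the second product it gives $p\ge0$, because
$$I-A^\top(I+AA^\top)^{-1}A=(I+A^\top A)^{-1}.$$

Since $e\ge0$ vanishes at the interface, $y_e\ge0$. Thus $e_t\le e_{xx}$, and $e\le f$ by the maximum principle. Integrating (4) gives
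$$\frac d{dt}\int_0^se\,dx=-\Big(1+\int_0^sp\,dx\Big)y_e\le0.$$
For $e_0$ of arbitrary sign, apply (7) to its positive and negative parts. ∎

## VII. STABILITY ANALYSIS

### A. An Observability Estimate Uniform in the Path

The following construction is that of [15], [16]. We include the proof for the sake of the bound.

**Lemma 5.** *Let $g$ be even, bounded and continuous on $\mathbb R$, and let $0<h\le1$. The heat equation on $\mathbb R\times(0,\infty)$ has a solution $N$, even in $x$ and continuous up to $t=0$, such that*
$$N(\cdot,0)=g,\qquad N=0\ \text{ for }t\ge h,\qquad |N|\le\kappa(h)\|g\|_\infty\ \text{ for }|x|\le L .$$

*Proof.* Let $G$ be the convolution of $g$ with the heat kernel. The function $G(0,t)$ is holomorphic for $\operatorname{Re}t>0$ and bounded by $(|t|/\operatorname{Re}t)^{1/2}\|g\|_\infty$. By Cauchy's inequality, its $j$th derivative is at most $2\,j!\,(4/h)^j\|g\|_\infty$ in modulus for $t\ge h/2$.

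Take a cutoff $\chi$ of Gevrey order $5/4$, equal to $1$ on $(-\infty,2/3]$ and to $0$ on $[1,\infty)$. By Leibniz's rule, $B(t)=\chi(t/h)G(0,t)$ satisfies
$$|B^{(j)}(t)|\le C(C/h)^j\,j!^{5/4}\|g\|_\infty\qquad\text{for }t\ge h/2.$$
Set $N=G$ for $t\le2h/3$ and
$$N(x,t)=\sum_{j\ge0}B^{(j)}(t)\frac{x^{2j}}{(2j)!}\qquad\text{for }t\ge h/2 .$$
The series and its derivatives converge locally uniformly, so it solves the heat equation. On the overlap it is the Taylor series of the even entire function $G(\cdot,t)$, so the two definitions agree. The bound follows from $(2j)!\ge j!^2$ and the inequality $z^j/j!^{3/4}\le2^{-j}\exp((2z)^{4/3})$, used with $z=CL^2/h$. ∎

**Lemma 6.** *After enlarging $C_L$, every free solution on $[t-h,t]$, with $0<h\le1$, satisfies*
$$\|v_x(t)\|_\infty\le Ch^{-1}\|v(t-h)\|_1,\qquad \|v_x(t)\|_\infty\le\kappa(h)\|y_v\|_{L^2(t-h,t)}, \tag{14}$$
*where $C$ is an absolute constant.*

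*Proof.* Extend $v$ evenly, and let $\tau\in[t-h/2,t]$. Since $s$ is nondecreasing, the domain up to time $\tau$ lies in the half-line $x<s(\tau)$. Comparison with the Dirichlet heat kernel of this half-line gives
$$\|v(\tau)\|_\infty\le Ch^{-1/2}\|v(t-h)\|_1,\qquad |y_v(\tau)|\le Ch^{-1}\|v(t-h)\|_1 .$$
The function $w=(\tau-t+h/2)v_x^2+v^2/2$ satisfies $w_\tau\le w_{xx}$ on $[t-h/2,t]$. On the parabolic boundary it is at most $Ch^{-1}\|v(t-h)\|_1^2$. The maximum principle gives the first inequality.

Next let $t'=t-h/2$. Take $N$ from Lemma 5 with duration $h/2$, and use $\psi(x,\tau)=N(x,t'-\tau)$ in (2). This gives
$$\int_0^{s(t')}v(x,t')g(x)\,dx=-\int_{t-h}^{t'}y_v(\tau)N(s(\tau),t'-\tau)\,d\tau .$$
Taking the supremum over $|g|\le1$ yields $\|v(t')\|_1\le\kappa(h/2)\|y_v\|_{L^2(t-h,t)}$. The first inequality on $[t',t]$ completes the proof. ∎

**Lemma 7.** *Let $\rho$ be arbitrary and let $\gamma$ be positive and nondecreasing. For $0<h\le1$ and $t_0+h\le t<t_f$, the bound on $p_x$ in (8) holds, and*
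$$\|e_x(t)\|_\infty^2\le\frac{\kappa(h)^2}{\gamma(t-h)}\,J_t(a_*)\qquad\text{for every }a_*\in L^2(\rho). \tag{15}$$

*Proof.* Fix $t$. The free solution $v=f-\langle\Phi,a(t)\rangle$, in which the coefficient $a(t)$ is frozen, equals $e$ at time $t$. By Lemma 2,
$$\gamma(t-h)\int_{t-h}^ty_v^2\,d\tau\le J_t(a(t))\le J_t(a_*).$$
Hence (15) follows from (14).

For the gain, take $z=W(t)^{-1}b(t)$ and $v=\langle\Phi,z\rangle$, so that $p(\cdot,t)=\gamma(t)v(\cdot,t)$. Then
$$\gamma(t-h)\int_{t-h}^ty_v^2\,d\tau\le\langle z,W(t)z\rangle=y_v(t)\le\|v_x(t)\|_\infty .$$
Together with (14), this gives $\|v_x(t)\|_\infty\le\kappa(h)^2/\gamma(t-h)$. ∎

### B. A Continuum of Sources

*Proof of Theorem 2.* Extend $e_0$ by zero and then evenly, and take $N$ from Lemma 5 with $h=\delta$. The function $f-N$ has zero initial data. Its interface data are $a_*(\sigma)=-N(s(\sigma),\sigma)$, which vanish for $\sigma\ge\delta$. Since $N=0$ after time $\delta$, we obtain $f=\langle\Phi,a_*\rangle$ for $t>\delta$. Consequently
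$$J_t(a_*)=\|a_*\|^2\le\kappa(\delta)^2\|e_0\|_\infty^2 .$$
Lemma 7 now gives (8), and (a) follows with $h=1$.

For (b), let $\theta=t_f-t$ be small and choose $h=\theta^{5/4}$. Then
$$\log\kappa(h)=C_L\theta^{-5/3},\qquad \log\gamma(t-h)\ge\theta^{-2}-2\theta^{-7/4}.$$
By (8),
$$\|e_x(t)\|_\infty\le\exp\big(-\tfrac12\theta^{-2}+O(\theta^{-7/4})\big)\|e_0\|_\infty,\qquad \|p(t)\|_\infty\le\exp\big(O(\theta^{-7/4})\big).$$
The first bound and the product of the two bounds tend to zero. ∎

### C. Finitely Many Sources

We compare volumes spanned by free solutions. The resulting separation of rates is of the kind known from Floquet theory for scalar parabolic equations [20].

Write $\phi_j=\phi(\cdot,\cdot;\sigma_j)$, where $\sigma_1<\dots<\sigma_n$ are the atoms, and put $M_r=\mu_1+\dots+\mu_r$, with $M_0=0$. For free solutions $v_1,\dots,v_r$, let $V(t)$ be the square root of their Gram determinant in $L^2(0,s(t))$.

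**Lemma 8.** *Any $r$ free solutions satisfy*
$$V(t')\le e^{-M_r(t'-t)}V(t),\qquad t'\ge t. \tag{16}$$
*The family $(\phi_1,\dots,\phi_n)$ satisfies, for every $\varepsilon>0$ and some $c_\varepsilon>0$,*
$$V(t)\ge c_\varepsilon e^{-(M_r+\varepsilon)t},\qquad t\ge t_0, \tag{17}$$
*with $r=n$. If $e_0\ge0$ is nonzero, then $(f,\phi_1,\dots,\phi_n)$ satisfies (17) with $r=n+1$.*

*Proof.* While $V>0$, we have $\frac d{dt}\log V=-\sum_j\|\partial_x\epsilon_j\|_2^2$, where $(\epsilon_j)$ is an orthonormal basis of the span. By Ky Fan's minimum principle, this sum is at least the sum of the first $r$ Neumann–Dirichlet eigenvalues of $(0,s(t))$, and hence at least $M_r$. This proves (16).

We next show that $V>0$ for the two special families. A free solution satisfies
$$\tfrac d{dt}\|v\|_2^2=-2\|v_x\|_2^2,\qquad \tfrac d{dt}\|v_x\|_2^2=-2\|v_{xx}\|_2^2-\dot s\,y_v^2 .$$
Since $\|v_x\|_2^2\le\|v\|_2\|v_{xx}\|_2$, the quotient $\|v_x\|_2^2/\|v\|_2^2$ is nonincreasing. So a nonzero free solution cannot vanish in finite time. A linear relation at one time would therefore persist backward to the largest $\sigma_j$ that it involves. This is impossible, because $\phi_j$ is unbounded there and the other terms are bounded. A relation involving only $f$ would force $e_0=0$.

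Now fix $t_1\ge t_0$ so large that $\ell=s(t_1)$ satisfies $M_rs_\infty^2/\ell^2\le M_r+\varepsilon$. Let $\mathcal C=\{0<x_1<\dots<x_r<\ell\}$. For $t\ge t_1$, the determinant $\mathcal D=\det[v_j(x_i,t)]$ solves the heat equation on $\mathcal C$, and it is nonnegative by Lemma 3.

Let $\Theta=\pm\det[\cos((j-\frac12)\pi x_i/\ell)]$. Up to a constant, this is the product of $\prod_i\cos(\pi x_i/2\ell)$ and the Vandermonde determinant of the numbers $\cos(\pi x_i/\ell)$. We may thus choose the sign so that $\Theta>0$ in $\mathcal C$. Both $\mathcal D$ and $\Theta$ vanish on the faces $x_i=x_{i+1}$ and have zero normal derivative on $x_1=0$. On the face $x_r=\ell$ we have $\Theta=0$, $\partial_{x_r}\Theta\le0$ and $\mathcal D\ge0$. Green's formula gives
$$\frac d{dt}\int_{\mathcal C}\mathcal D\Theta\ge-(M_r+\varepsilon)\int_{\mathcal C}\mathcal D\Theta .$$
By the Cauchy–Binet formula, $\|\mathcal D(t)\|_{L^2(\mathcal C)}\le V(t)$, with equality at $t_1$. So the integral is positive at $t_1$ and is at most $\|\Theta\|_{L^2(\mathcal C)}V(t)$ afterwards. This proves (17). ∎

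*Proof of Theorem 3.* Let $S(t)$ be the span of the $\phi_j(\cdot,t)$, and let $d(t)$ be the $L^2$ distance from $f(\cdot,t)$ to $S(t)$. It is the ratio of the volumes of $(f,\phi_1,\dots,\phi_n)$ and $(\phi_1,\dots,\phi_n)$. By (10), $\|e(t)\|_2\ge d(t)$. For nonzero $e_0\ge0$, Lemma 8 bounds $d(t)$ below by a positive multiple of $e^{-(\mu_{n+1}+\varepsilon)t}$. This proves (b).

For (a), normalize $\|e_0\|_\infty=1$ and choose $0<2\varepsilon<\mu_{n+1}-\max\{\mu_n,\lambda\}$. Lemma 8 gives
$$d(t)\le Ce^{-(\mu_{n+1}-\varepsilon)t}. \tag{18}$$
Consider the evolution map $S(t)\to S(t')$ for $t_0\le t\le t'$. By (16) and (17), the product of all its singular values is at least $C^{-1}e^{-M_n(t'-t)-\varepsilon t'}$. By (16), the product of the largest $n-1$ is at most $e^{-M_{n-1}(t'-t)}$. Hence every linear combination $v$ of the $\phi_j$ satisfies
$$\|v(t)\|_2\le Ce^{\mu_n(t'-t)+\varepsilon t'}\|v(t')\|_2 . \tag{19}$$

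For each integer $k\ge2$, choose $a_k$ so that $R_k=f-\langle\Phi,a_k\rangle$ has norm $d(k)$ at time $k$. Norms of free solutions do not increase, so $R_{k+1}-R_k$ has norm at most $2d(k)$ at time $k+1$. By (18) and (19),
$$\|(R_{k+1}-R_k)(t)\|_2\le Ce^{-\mu_nt}e^{-(\mu_{n+1}-\mu_n-2\varepsilon)k},\qquad t_0\le t\le k+1 .$$
Taking $t=t_0$ shows that $a_k$ converges to some $a_*$ with $\|a_*\|\le C$. Summing over $k\ge\lfloor t\rfloor$ shows that $R=f-\langle\Phi,a_*\rangle$ satisfies
$$\|R(t)\|_2\le Ce^{-(\mu_{n+1}-2\varepsilon)t}.$$
By the first inequality in (14), $|y_R(t)|$ obeys a bound of the same form. Since $\lambda<\mu_{n+1}-2\varepsilon$, we obtain $\sup_tJ_t(a_*)\le C$. Lemma 7 with $h=1$ completes the proof. ∎

### D. The Closed-Loop System

Given (7), the constraints follow by the argument of [1], [3].

*Proof of Theorem 4.* Let $E=s_r-s-\int_0^su\,dx$ and $m=\int_0^se\,dx$. Then $\dot E=-q$, $Q=c(E-m)$ and $Q(0)>0$. On any initial interval where $q\ge0$, Lemma 1 and causality allow us to apply Theorem 1. There $m\ge0$ and $\dot Q\ge-cq$.

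For the continuous law this gives $Q(t)\ge Q(0)e^{-ct}$, so $q$ has no first zero. For the sampled law it gives $Q(t)\ge(1-c\Delta)Q(j\Delta)>0$ on the $j$th sampling interval. Lemmas 1 and 2 then construct the unique solution one interval at a time. In both cases $E>m\ge0$, and hence $s<s_r$.

By (7) and Poincaré's inequality, $m\le\|f\|_1=O(e^{-\pi^2t/(4s_r^2)})$. For the two laws we have, respectively,
$$\dot E=-cE+cm,\qquad E((j+1)\Delta)=(1-c\Delta)E(j\Delta)+c\Delta\,m(j\Delta).$$
Therefore $E$ and $q$ are $O(e^{-\nu t})$.

Put $\omega=\sqrt\nu<\pi/(2s_r)$. For a large $K$ independent of $t_1$, the function $Ke^{-\nu t}\sin(\omega(s(t_1)-x))$ dominates $u$ on $[0,t_1]$, by the maximum principle. Both functions vanish at $(s(t_1),t_1)$, so $\dot s(t_1)\le K\omega e^{-\nu t_1}$. Thus $u_x$ solves the heat equation with boundary values that are $O(e^{-\nu t})$. Comparison with a multiple of $e^{-\nu t}\cos\omega x$ gives $\|u_x\|_\infty=O(e^{-\nu t})$. Finally, $s_r-s=E+\int_0^s u\,dx=O(e^{-\nu t})$. ∎

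## VIII. AN EXPLICIT EXAMPLE

Take $s\equiv1$, a single atom, and $\gamma=e^{2\lambda t}$ with $\lambda>5\pi^2/4$. Let $e_0\ge0$ be nonzero. Expanding $f$ and $\phi_1$ in cosines and inserting them in (6) and (10) gives, as $t\to\infty$,
$$p(x,t)\to\frac4\pi\Big(\lambda-\frac{\pi^2}4\Big)\cos\frac{\pi x}2,\qquad e^{9\pi^2t/4}\,e(x,t)\to C\Big(4\cos^3\frac{\pi x}2+\frac{3\pi^2}{\lambda-5\pi^2/4}\cos\frac{\pi x}2\Big).$$
Here $C>0$, by Theorems 1 and 3(b).

One auxiliary equation thus multiplies the rate by nine. The limiting profile is positive on $[0,1)$ for every such $\lambda$, although its slope at the interface tends to zero as $\lambda\to\infty$. By Proposition 1(b), the limiting gain would not be order-preserving if it were applied from $t=0$. The transient in (6) is therefore essential.

## IX. CONCLUSIONS AND FUTURE WORKS

Some restriction such as (5) is unavoidable for gains that depend only on the current interface position and must work on a stationary interface. It disappears when the gain may vary in time and use the past of the interface. The observer structure of [1] then admits one-sided estimates with any exponential rate or any prescribed convergence time. With $n$ auxiliary equations, the supremum of the rates in physical units is $(2n+1)^2\pi^2\alpha/(4s_\infty^2)$.

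As in [1], the analysis assumes exact parameters and exact measurements of $s$ and $\dot s$. Existence of the closed-loop solution was proved for the sampled law only. Bounds that remain one-sided under measurement noise are a natural next step. Another is the two-phase problem, where heat reaches the interface from both sides and the ordering used in Lemma 3 is no longer available.
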